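# The Exact Minimax Exponent for Learning Control Liouville Operators of Generic Dissipative Systems under Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a control-affine system, and hence its control Liouville operator and its closed-loop models, can be learned from $N$ state measurements corrupted by Gaussian noise. The dynamics are assumed to lie in a Bargmann–Fock space, to admit a compact trapping region, and to satisfy a generic Lie rank condition. The data are responses to random piecewise constant open-loop inputs from known, uniformly distributed initial states. Up to an arbitrarily small loss in the exponent, the local minimax rate is shown to be $N^{-1/\min\{\kappa,2\}}$, where $\kappa$ is the order at which the moment Lyapunov exponent of the driven system becomes positive. The classical rate $N^{-1/2}$ is thus beaten by a power of $N$ exactly when $\kappa<2$. The rate is attained, without knowledge of $\kappa$, by finitely many linear regressions on weighted control occupation kernels. If the system forgets its initial state exponentially, then one trajectory with an unknown initial state gives the corresponding rate up to a local change of coordinates, inside the support of the stationary law. The same rate follows for simple eigenvalues at nondegenerate equilibria in that region.

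## I. Introduction

Dynamic mode decomposition (DMD) with control Liouville operators [1] uses open-loop trajectories of a control-affine system to predict its behavior under a feedback law that is specified afterwards. Each trajectory is embedded in a reproducing kernel Hilbert space (RKHS) as a control occupation kernel, which extends the occupation kernels of [2]. The analysis in [1] concerns exact and sufficiently rich data. It gives no rate, and it recommends many short trajectories on grounds of conditioning.

For noisy data, two questions remain: how accurately can the operator be learned from $N$ measurements, and how long should the trajectories be? Classical theory gives the rate $N^{-1/2}$ for parametric models under stability hypotheses [3]. Faster scaling has been observed numerically in deterministic systems [4], but the sensitivity that causes it can also make the fitting problem very rough [5].

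This paper answers both questions for Bargmann–Fock dynamics that have a trapping region and satisfy a generic rank condition. The inputs are random and piecewise constant, and the only noise is Gaussian measurement noise. Let $\Lambda(p)$ be the exponential growth rate of the $p$-th moment of the Jacobian of the driven flow, and let $\kappa=\inf\{p>0:\Lambda(p)>0\}$. The following results are obtained.

1. With known, uniformly distributed initial states, the optimal exponent $b$ in the error $N^{-b}$ is exactly $1/\min\{\kappa,2\}$ (Theorem 3). It is at least $1$ for multistable systems on a connected region, and it is infinite in the presence of a positive Lyapunov exponent.
2. Every smaller exponent is attained by a fixed number of linear least squares problems, using trajectories of length $\lceil(\log N)^2\rceil$ and no initial guess (Theorem 2). Trajectories of length $o(\log N)$ cannot give an exponent above $1/2$ (Theorem 1).
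3. Suppose that the system forgets its initial state exponentially, and compute $\kappa$ on the support of the stationary law. Then one trajectory with an unknown initial state determines the operator with the same exponent, up to a local similarity inside that support (Theorem 4). When $\kappa<2$, simple eigenvalues at nondegenerate equilibria there can be estimated faster than $N^{-1/2}$.

Section II states the problem. Section III outlines the approach and reviews related work. Section IV studies rare bursts of sensitivity, and Section V measures the information that they carry. Section VI determines the minimax exponent, and Section VII treats a single trajectory. Section VIII contains examples, Section IX discusses limitations, and Section X concludes.

## II. Problem Statement

Consider the system
$$\dot x=f(x)+g(x)u=F(x)\bar u,\qquad F=\begin{bmatrix}f&g\end{bmatrix},\qquad \bar u=\begin{bmatrix}1\\u\end{bmatrix},\tag{1}$$
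with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, on a nonempty compact set $X=\{V\le0\}$, where $V$ is smooth. The control Liouville operator is $A_F\phi=\frac{\partial\phi}{\partial x}F$. A bound on $\sup_X|\hat F-F|$ bounds $A_{\hat F}-A_F$ as an operator from $C^1$ to $C^0$. It also bounds the error in the closed-loop field $f+g\mu$ for every bounded feedback $\mu$. Here $|\cdot|$ denotes the Euclidean or the spectral norm.

Fix $\rho>0$, and fix $r\ge1$ with $X\subset(-r/2,r/2)^n$. For $h=\sum_{\mathbf i}h_{\mathbf i}x^{\mathbf i}$ with $h_{\mathbf i}\in\mathbb R^{n\times(m+1)}$, let
$$\|h\|_{\mathcal F}^2=\sum_{\mathbf i}\operatorname{tr}(h_{\mathbf i}^\top h_{\mathbf i})\,\rho^{|\mathbf i|}\,\mathbf i!,\qquad \|h\|^2=\sum_{\mathbf i}\operatorname{tr}(h_{\mathbf i}^\top h_{\mathbf i})\,r^{2|\mathbf i|}.$$
The first norm defines the Bargmann–Fock space $\mathcal F$ used in [1], which contains the unknown $F$. The second defines an RKHS $\mathcal E$ in which errors are measured. It dominates every $C^j$ norm on $[-r/2,r/2]^n$. Let $P_d$ be the projection onto the space $\mathcal P_d$ of polynomials of degree at most $d$. Since $\mathbf i!\ge|\mathbf i|!/n^{|\mathbf i|}$,
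$$\|h-P_dh\|\le\|h\|_{\mathcal F}\,\sup_{j>d}\big((nr^2/\rho)^j/j!\big)^{1/2}.\tag{2}$$

**Assumption 1 (trapping).** $\frac{\partial V}{\partial x}(x)F(x)\bar u<0$ whenever $V(x)=0$ and $u\in[-1,1]^m$.

**Assumption 2 (rank).** Let $\mathfrak L$ be the Lie algebra generated by the columns of $F$, and let $\mathfrak h_x=\{DZ(x):Z\in\mathfrak L,\ Z(x)=0\}$. For all $x\in X$ and $v\ne0$,
$$\{Z(x):Z\in\mathfrak L\}=\mathfrak h_xv=\mathfrak h_x^\top v=\mathbb R^n .$$

The lifts $Z\mapsto(Z,DZ\,v)$ and $Z\mapsto(Z,-DZ^\top v)$ preserve brackets. Assumption 2 therefore says that the variational and adjoint systems of (1) are bracket generating for $v\neq0$. It is shown to be generic in Section VIII. By compactness, the systems that satisfy both assumptions form an open set $\mathcal O\subset\mathcal E$.

The input holds the level $u_k$ for a time $t_k$. The pairs $\theta_k=(t_k,u_k)$ are independent and uniform on $\Theta=(0,1)\times(-1,1)^m$. Let $\varphi_\theta$ be the flow over one such step, $\varphi_\omega$ the flow along a finite word $\omega$ of steps, and $\varphi^k$ the random flow over $k$ steps. The states and measurements are
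$$x_k=\varphi_{\theta_k}(x_{k-1}),\qquad y_k=x_k+\sigma\zeta_k,\qquad k\ge1,$$
where $\sigma>0$ and the $\zeta_k$ are independent standard Gaussian vectors, independent of everything else. The inputs are known. An experiment consists of independent trajectories of deterministic lengths, with at most $N$ measurements in total. Unless stated otherwise, the initial states are known, uniform on $X$, and independent of the inputs.

**Definition 1.** An exponent $b$ is *attainable at* $F_0\in\mathcal F\cap\mathcal O$ if there exist $\varrho>0$, experiments, and estimators $\hat F$ such that
$$\lim_{N\to\infty}\ \sup_{\|F-F_0\|_{\mathcal F}\le\varrho}\ \mathbb P_F\Big(\sup_X|\hat F-F|>N^{-b}\Big)=0 .$$

The objective is to find the supremum of the attainable exponents. Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, on the degree $d$, or on a running time index. Neighborhoods of systems are taken in $\mathcal E$.

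## III. Sensitivity and Identification Rates

### A. The Moment Lyapunov Exponent

Let $\Phi(k,j)=\partial x_k/\partial x_j$. The one-step Jacobians and their inverses are uniformly bounded. Let $Y\subset X$ be nonempty, compact, and forward invariant under all inputs in $[-1,1]^m$. The moment Lyapunov exponent (cf. [6]) and the associated indices are
$$\Lambda_Y(p)=\lim_{k\to\infty}\frac1k\log\sup_{x\in Y}\mathbb E_x|\Phi(k,0)|^p,\qquad \kappa_Y=\inf\{p>0:\Lambda_Y(p)>0\},\qquad\alpha_Y=\min\{\kappa_Y,2\},$$
with $\inf\emptyset=\infty$ and $1/0=\infty$. The limit exists by submultiplicativity. The function $\Lambda_Y$ is convex by Hölder's inequality, and $\Lambda_Y(0)=0$. The subscript is omitted when $Y=X$.

### B. The Approach

The following picture motivates the proofs. A model error of size $\epsilon$ typically moves a measurement by $O(\epsilon)$, which contributes information of order $\epsilon^2$. With probability about $\epsilon^\kappa$, the input produces a burst of sensitivity that amplifies the error to order one. The error should therefore become visible when $N(\epsilon^2+\epsilon^\kappa)$ is large.

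To obtain a theorem, the bursts must be shown to amplify every direction of an infinite-dimensional model error. They must also be regular enough for a linearization to remain valid, and an estimator must be able to find them.

### C. Related Work

Schötz and Siebel [7] give lower bounds for Hölder vector fields observed along many short or a few long noisy trajectories, and obtain the same exponent in both schemes. The finite-sample results in [8], [9] concern discrete-time systems driven by process noise. Identifiability of dictionary models from one experiment is studied in [10], and [11] surveys inference for dynamical systems. The closest observation is due to Horbelt and Timmer [4]. They found superior scaling laws numerically for autonomous systems with few parameters, and derived them in special cases.

That a zero of the moment Lyapunov exponent governs rare amplification is classical. It is due to Kesten [12] for random affine recursions and to Baxendale and Stroock [13] for the two-point motion of stochastic flows. Section IV adapts their transfer operator method, together with the standard Gärtner–Ellis argument [14]. Gradual lengthening of the fitting horizon is an idea from data assimilation [15]. The coordinate change in Section VII is a quantitative form of the uniqueness of minimal realizations [16]. To the best of the author's knowledge, the identification of $1/\min\{\kappa,2\}$ as a minimax exponent, and the estimators that attain it, are new.

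## IV. Moments and Bursts of the Variational System

The following form of Krener's theorem [17] is used repeatedly. *If a family of smooth vector fields on an open subset of $\mathbb R^j$ is bracket generating at $z$, then for every $t_0>0$ there are members $Z_1,\dots,Z_j$ such that $(t_1,\dots,t_j)\mapsto e^{t_jZ_j}\circ\cdots\circ e^{t_1Z_1}(z)$ has rank $j$ at some point of $(0,t_0)^j$.* In particular, every set $Y$ as above is the closure of its interior.

### A. The Transfer Operator

Let $\ell=2n$. For $z=(x,v)\in X\times\mathbb S^{n-1}$, let $\nu_{F,z}$ be the law of $(x_\ell,\Phi(\ell,0)v)$ when $x_0=x$.

**Lemma 1.** *For $F\in\mathcal O$, the law $\nu_{F,z}$ has a density on $\mathbb R^{2n}$, and $(F,z)\mapsto\nu_{F,z}$ is continuous in total variation. For fixed $F$, these densities are uniformly integrable.*

*Proof.* The map $H:\omega\mapsto(x_\ell,\Phi(\ell,0)v)$ is analytic on the connected set $\Theta^\ell$. By Krener's theorem it has rank $2n$ somewhere, hence almost everywhere. If $(F_j,z_j)\to(F,z)$, the corresponding maps $H_j$ converge to $H$ in $C^1$.

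On a small ball around a regular point, append coordinates of $\omega$ to $H$ to obtain a diffeomorphism. For large $j$, the same coordinates complete $H_j$ to a diffeomorphism. Let $\chi\ge0$ be continuous and supported in this ball. The densities of the images of $\chi\,d\omega$ converge pointwise by the change of variables formula, and in $L^1$ by Scheffé's lemma. Their marginals then converge in $L^1$ as well. Finite sums of such functions $\chi$ approximate the uniform density on $\Theta^\ell$ in $L^1$, which proves the first statement. The second follows because a compact subset of $L^1$ is uniformly integrable. ∎

For $p>0$, define an operator on $C(Y\times\mathbb S^{n-1})$ by
$$\mathcal T_p\psi(z)=\int|w|^p\,\psi(x,w/|w|)\,d\nu_{F,z}(x,w).$$
It is compact by Lemma 1 and the Arzelà–Ascoli theorem. Since $\mathcal T_p^k1(x,v)=\mathbb E_x|\Phi(k\ell,0)v|^p$, its spectral radius is $e^{\ell\Lambda_Y(p)}$.

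**Proposition 1.** *If $F\in\mathcal O$, then $\Lambda_Y<0$ on $(0,\kappa_Y)$ and $\Lambda_Y>0$ on $(\kappa_Y,\infty)$.*

*Proof.* Let $\psi>0$ be continuous, let $W=|w|^p\psi(x,w/|w|)$, and let $\overline W=\mathcal T_p\psi(z)$ be its mean. Within $\{|w|\le C\}$, the set $\{|W/\overline W-1|\le\eta\}$ meets each ray in $w$ in an interval of length $O(\eta)$, uniformly in $\psi$ and $z$. By uniform integrability, there is a fixed $\eta>0$ for which this set has probability at most $1/2$. Hence
$$\mathcal T_{2p}(\psi^2)\ge(1+\eta^2/2)(\mathcal T_p\psi)^2 .$$
Iteration gives $\mathcal T_{2p}^k1\ge(1+\eta^2/2)^k(\mathcal T_p^k1)^2$, so $\Lambda_Y(2p)>2\Lambda_Y(p)$. Thus $\Lambda_Y$ does not vanish identically on any interval $[0,2p]$. Both claims now follow from convexity and $\Lambda_Y(0)=0$. ∎

In the next two statements, *locally uniformly* has the following meaning. When $Y=X$, the same constants work for all $F$ near $F_0$, with $\Lambda$ computed at $F_0$. The center of the ball $B$ may depend on $F$.

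**Lemma 2.** *Let $F_0\in\mathcal O$ and $p,\eta>0$. Locally uniformly, there is an open ball $B$ of radius $r_0>0$, whose concentric double lies in $Y$, such that for all $k\ge0$,*
$$\sup_{x\in Y}\mathbb E_x|\Phi(k,0)|^p\le Ce^{k(\Lambda_Y(p)+\eta)},\qquad\inf_{x\in B}\mathbb E_x|\Phi(k,0)|^p\ge ce^{k(\Lambda_Y(p)-\eta)}.$$
*In particular, $\Lambda(p)$ depends continuously on $F\in\mathcal O$.*

*Proof.* For some $k_0$, the first bound holds strictly with $C=1$ at $k=k_0$. This persists near $F_0$, and submultiplicativity gives the bound for all $k$.

The compact operator $\mathcal T_p$ has a complex eigenfunction $\psi$, with $\max|\psi|=|\psi(x',v')|=1$, whose eigenvalue has modulus $e^{\ell\Lambda_Y(p)}$. The eigenvalue equation gives
$$|\psi(z)-\psi(z')|\le C\|\nu_{F,z}-\nu_{F,z'}\|_{TV}.$$
Hence $|\psi(x,v')|\ge1/2$ on a relative neighborhood of $x'$ in $Y$. This neighborhood contains the double of a ball $B$. For $x\in B$,
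$$\mathbb E_x|\Phi(k\ell,0)|^p\ge|\mathcal T_p^k\psi(x,v')|\ge\tfrac12e^{k\ell\Lambda_Y(p)}.$$
Indices that are not multiples of $\ell$ cost a constant factor.

Let $Y=X$ and $F\to F_0$. Lemma 1 gives $\sup_z\|\nu_{F,z}-\nu_{F_0,z}\|_{TV}\to0$. The operators therefore converge in norm, and the spectral radius is continuous at compact operators [18]. The relative neighborhood of $x'$ can be given a radius independent of $F$. By compactness of $X$, so can $B$. ∎

### B. Regular Bursts

**Definition 2.** Given $a,\eta>0$, a *burst of length $k$* is the event $G_k$ that
$$|\Phi(k,0)|\ge e^{(a-\eta)k}\qquad\text{and}\qquad|\Phi(j,i)|\le e^{a(j-i)+\eta k}\quad\text{for all }0\le i\le j\le k.$$

**Proposition 2.** *Let $F_0\in\mathcal O$, let $p>\kappa_Y$ be a point of differentiability of $\Lambda_Y$, and let $a=\Lambda_Y'(p)$ and $\eta>0$. Then $a>0$. Locally uniformly, there is a ball $B$ as in Lemma 2 such that, for all large $k$,*
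$$\inf_{x\in B}\mathbb P_x(G_k)\ge e^{-p(a+\eta)k}.$$

*Proof.* Convexity and Proposition 1 give $a\ge\Lambda_Y(p)/p>0$. Choose $\tau\in(0,p)$ with
$$\Lambda_Y(p\pm\tau)\le\Lambda_Y(p)\pm\tau a+\tau\eta/2 .$$
Apply Lemma 2 at $p$ and $p\pm\tau$, with tolerance $\eta'=\min\{\tau\eta/8,\Lambda_Y(p)/2\}$.

Consider the event that the upper bound in Definition 2 fails for a given pair $(i,j)$. By the Markov property, its contribution to $\mathbb E_x|\Phi(k,0)|^p$ is at most
$$e^{-\tau(a(j-i)+\eta k)}\,\mathbb E_x\big[|\Phi(k,j)|^p|\Phi(j,i)|^{p+\tau}|\Phi(i,0)|^p\big]\le Ce^{k(\Lambda_Y(p)-3\eta')}.$$
The event that the lower bound fails contributes at most $e^{\tau(a-\eta)k}\mathbb E_x|\Phi(k,0)|^{p-\tau}$, which obeys the same estimate. For $x\in B$ and large $k$, it follows that
$$\mathbb E_x\big[|\Phi(k,0)|^p;G_k\big]\ge ce^{k(\Lambda_Y(p)-\eta')}-Ck^2e^{k(\Lambda_Y(p)-3\eta')}\ge1 .$$
Since $|\Phi(k,0)|^p\le e^{p(a+\eta)k}$ on $G_k$, the claim follows. ∎

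A convex function is differentiable outside a countable set, so $p$ can be taken arbitrarily close to a finite $\kappa_Y$.

## V. Weighted Control Occupation Kernels

### A. Linearization along a Trajectory

Let $\gamma$ be a trajectory of a model, and let $s_k=t_1+\dots+t_k$. The derivative of $x_k$ with respect to the model, in the direction $h\in\mathcal E$, is
$$L_kh=\int_0^{s_k}\frac{\partial x_k}{\partial\gamma(s)}\,h(\gamma(s))\,\bar u(s)\,ds=\sum_{j=1}^k\Phi(k,j)\,I_jh,\tag{3}$$
where $I_jh$ is the corresponding integral over step $j$ alone. The Riesz representers of the components of $L_k$ are called *weighted control occupation kernels*. Replacing the Jacobian in (3) by the identity gives the control occupation kernels of [1].

Apply the same input to two models near $F_0$ that differ by $h$, and let $e_k$ be the difference between their states in $X$. Taylor's theorem gives a constant $C_0\ge1$ such that
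$$|I_kh|\le C_0\|h\|,\qquad|e_k-\Phi(k,k-1)e_{k-1}-I_kh|\le C_0(|e_{k-1}|+\|h\|)^2.\tag{4}$$
When $|e_{k-1}|+\|h\|$ is not small, the second bound holds because its left side is bounded.

**Definition 3.** Let $S_0=0$ and
$$S_k=\sum_{j=1}^k|\Phi(k,j)|,\qquad Q_k=\sum_{j=1}^k|\Phi(k,j)|(1+S_{j-1})^2 .$$
An index $k\ge1$ is *$R$-regular* if $Q_j\le RS_j$ for all $1\le j\le k$.

Regularity is determined by the model, the initial state, and the input. It does not involve the measurements along that trajectory.

**Lemma 3.** *Let $F$ and $\hat F$ be near $F_0\in\mathcal O$, with $\|F-\hat F\|\le\epsilon$ and $4C_0^2\epsilon R\le1$. Let $x_k$ and $\hat x_k$ be their responses to the same input and initial state, and compute $L_k,S_k,Q_k$ for $\hat F$. If $k$ is $R$-regular, then*
$$S_k\le CR,\qquad|x_k-\hat x_k-L_k(F-\hat F)|\le C\epsilon^2RS_k .$$

*Proof.* The first bound follows from $S_k^2\le C(1+S_{k-1})^2\le CQ_k\le CRS_k$. Suppose that $|e_j|\le2C_0\epsilon S_j$ for $j<k$, as is true for $j=0$. Summing (4) gives
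$$|e_k-L_k(F-\hat F)|\le4C_0^3\epsilon^2Q_k\le4C_0^3\epsilon^2RS_k\le C_0\epsilon S_k .$$
Since $|L_k(F-\hat F)|\le C_0\epsilon S_k$, the induction continues. ∎

### B. Excitation of Every Model Error

The following elementary fact is used. Consider a cube of fixed side inside a fixed bounded set. The coefficients of a polynomial of degree $d\ge1$ are at most $e^{Cd}$ times its $L^2$ norm, or its supremum, on that cube. This follows by expansion in products of Legendre polynomials.

The next lemma shows that a short initial part of the input converts any model error into a displacement along any prescribed direction, even when the state at the end of that part is held fixed.

**Lemma 4.** *Let $F_0\in\mathcal O$ and $r_0>0$. There exist $C$ and a box $\Theta_0=(0,t_0)\times(-1,1)^m\subset\Theta$ such that the following holds for all models near $F_0$. Let the open ball of radius $r_0$ around $x'$ lie in $X$. For $\omega\in\Theta_0^{\ell+1}$, solve (1) backward from $x_{\ell+1}=x'$. This trajectory stays in $X$, and for all unit vectors $\xi$, all $c'\in\mathbb R$, and all $h\in\mathcal P_d$ with $d\geq1$,*
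$$\int_{\Theta_0^{\ell+1}}|\xi^\top L_{\ell+1}h+c'|^2\,d\omega\ge e^{-Cd}\|h\|^2 .$$

*Proof.* The trajectory stays in $X$ if $t_0$ is small. Normalize $\|h\|=1$, and let $q(s)$ solve the adjoint equation with final value $\xi$. Then
$$H(\omega):=\xi^\top L_{\ell+1}h=\int q(s)^\top h(\gamma(s))\bar u(s)\,ds .$$
The $C^2$ norm of $H$ on the closed box is at most $C$. Because the final point is fixed, increasing $t_1$ only extends the path backward. Hence
$$\frac{\partial H}{\partial t_1}\Big|_{t_1=0}=q_1^\top h(x_1)\bar u_1,\tag{5}$$
where $(x_1,q_1)$, the state and adjoint state at the end of step one, depend only on $\theta_2,\dots,\theta_{\ell+1}$.

Apply Krener's theorem to the time-reversed adjoint system. The map from $(\theta_2,\dots,\theta_{\ell+1})\in\Theta_0^\ell$ to $(x_1,q_1)$ has rank $2n$ at some point, so its image contains a ball. This persists under small changes of the model, of $x'$, and of $\xi$. By compactness, the radius of the ball can be chosen uniformly.

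The right side of (5) is a polynomial in $(x_1,q_1,u_1)$ of degree at most $d+2$, and its coefficients are those of $h$. Thus $|\partial H/\partial t_1|\ge\delta:=e^{-Cd}$ at some point of the closed box. By the $C^2$ bound, this derivative has constant sign and modulus at least $\delta/2$ on a subcube of side $c\delta$. Integration over that subcube, first in $t_1$, gives the lower bound $c\delta^{(\ell+1)(m+1)+4}$ for every $c'$. ∎

### C. Information in the Regular Measurements

In the following, $\sum'$ denotes summation over the $R$-regular indices $k\le T$ of one trajectory whose initial state is uniform on $X$.

**Proposition 3.** *Let $F_0\in\mathcal O$ have index $\alpha$, and let $\eta>0$. There is a constant $C$ such that, for all models near $F_0$, all $R\ge C$, all $T\ge C\log R$, and all $h\in\mathcal P_d$ with $d\ge1$,*
$$\mathbb E{\sum}'S_k^2\le CT^4R^{2-\alpha+\eta},\tag{6}$$
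$$\mathbb E{\sum}'|L_kh|^2\ge e^{-Cd}R^{2-\alpha-\eta}\|h\|^2.\tag{7}$$

*Proof.* If $\alpha=0$, then (6) follows from $S_k\le CR$. Otherwise, take $p\in(0,\alpha)$ with $p>\alpha-\eta$. Proposition 1 and Lemma 2 give $\mathbb E|\Phi(k,j)|^p\le C$, and hence $\mathbb ES_k^p\le Ck^3$. Since $S_k^2\le CR^{2-p}S_k^p$ at regular indices, (6) follows.

The map $(x_0,\omega)\mapsto(x_{\ell+1},\omega)$ has Jacobian determinant bounded above and below. Therefore, for any ball $B$ as in Lemma 2, the pair $(x_{\ell+1},\omega)$ has density at least $c$ on $B\times\Theta_0^{\ell+1}$. For large $R$ the index $\ell+1$ is always regular. If $\alpha=2$, Lemma 4 with $c'=0$ now gives (7).

Let $\alpha=\kappa<2$. Choose $p>\kappa$ as in Proposition 2, and then a burst tolerance $\eta_1>0$, such that
$$\frac{2(a-\eta_1)-p(a+\eta_1)}{a+6\eta_1}\ge2-\kappa-\eta.\tag{8}$$
Set $k=\lfloor\log R/(a+6\eta_1)\rfloor$ and $\bar k=\ell+1+k\le T$. Consider the event that $(x_{\ell+1},\omega)\in B\times\Theta_0^{\ell+1}$ and that the next $k$ steps form a burst. On this event, $|\Phi(j,i)|\le Ce^{a(j-i)+\eta_1k}$ for $1\le i\le j\le\bar k$. Summing geometric series gives
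$$S_j\le Ce^{aj+\eta_1k},\qquad Q_j\le Ce^{2aj+3\eta_1k}.$$
Moreover,
$$S_j\ge|\Phi(j,1)|\ge\frac{|\Phi(\bar k,1)|}{|\Phi(\bar k,j)|}\ge ce^{aj-2\eta_1k}.$$
Thus $Q_j/S_j\le Ce^{(a+5\eta_1)k}\le R$ for large $R$, and $\bar k$ is regular.

Let $\xi$ be a leading right singular vector of $\Phi(\bar k,\ell+1)$. By (3),
$$|L_{\bar k}h|\ge e^{(a-\eta_1)k}\,|\xi^\top L_{\ell+1}h+c'|.$$
Here $\xi$, $c'$, and the occurrence of the burst depend only on $h$, $x_{\ell+1}$, and the last $k$ inputs. Integrate first in $\omega$, using Lemma 4, and then in the other variables, using Proposition 2. The result is
$$\mathbb E{\sum}'|L_jh|^2\ge c\,e^{-Cd}\,e^{2(a-\eta_1)k-p(a+\eta_1)k}\|h\|^2 .$$
Together with (8), this proves (7). ∎

## VI. The Minimax Exponent

### A. The Lower Bound

**Theorem 1.** *Let $F_0\in\mathcal O$, and let $Y\subset X$ be compact and forward invariant for $F_0$. Consider any experiments whose initial states lie in $Y$, are independent of the inputs, and are known. Let $\|F_N-F_0\|=O(N^{-b})$. The total variation distance between the laws of the data under $F_N$ and $F_0$ tends to zero in each of the following cases:*

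1. *$b>1/\alpha_Y$, with arbitrary trajectory lengths;*
2. *$b>1/2$, and the largest trajectory length is $o(\log N)$.*

*Proof.* Let $\epsilon=\|F_N-F_0\|$, and let $e_k$ be the difference between the two responses. Conditional on the inputs and the initial states, the data are Gaussian, with total variation distance at most $\min\{1,\sigma^{-1}(\sum|e_k|^2)^{1/2}\}$. The sum is over all measurements. It suffices to show that this sum tends to zero in probability. In case 2, Grönwall's inequality bounds it by $N^{1+o(1)}\epsilon^2$.

In case 1, choose $p\in(1/b,\alpha_Y)$. By Proposition 1, there is $k_0$ with $\sup_Y\mathbb E_x|\Phi(k_0,0)|^p\le1/36$. Iterating (4) along the trajectory of $F_0$ gives
$$|e_{k+k_0}|\le|\Phi(k+k_0,k)|\,|e_k|+C_1|e_k|^2+C_1\epsilon .$$
Choose $\delta>0$ with $(C_1\delta)^p\le1/36$, and set
$$a_j=\mathbb E\big[\,|e_{jk_0}|^p;\ |e_{ik_0}|\le\delta\text{ for all }i<j\,\big].$$
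Since $3^p\le9$, the Markov property gives $a_{j+1}\le a_j/2+9C_1^p\epsilon^p$. As $a_0=0$, it follows that $a_j\le C\epsilon^p$ for all $j$.

The probability that $|e_{jk_0}|>\delta$ occurs anywhere in the experiment is therefore at most $CN\epsilon^p$. Off this event, $|e_k|^2\le C(|e_{jk_0}|^p+\epsilon^p)$ for $jk_0\le k<(j+1)k_0$, so the expectation of $\sum|e_k|^2$ restricted to the complement is also at most $CN\epsilon^p$. Finally, $N\epsilon^p\to0$. ∎

### B. The Algorithm

The estimator starts from very short trajectory segments. It then admits measurements of increasing sensitivity, as the model becomes accurate enough to linearize them.

**Algorithm 1.** The parameters are $\beta\in(0,1/16]$ and an integer $\bar s\ge1$. Set
$$T=\lceil(\log N)^2\rceil,\qquad d=\Big\lceil\frac{\log N}{\sqrt{\log\log N}}\Big\rceil,\qquad R_s=N^{s\beta},\qquad\epsilon_s=N^{-(s+2)\beta}.$$
Record batches $0,\dots,\bar s$, each with $M=\lfloor N/((\bar s+1)T)\rfloor$ trajectories of length $T$.

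1. Let $\hat F_1$ minimize $\sum|y_1-x_0-t_1h(x_0)\bar u_1|^2$ over $h\in\mathcal P_d$. The sum is over the trajectories of batch $0$ with $t_1\le N^{-1/5}$.
2. For $s=1,\dots,\bar s$:
   - Simulate $\hat F_s$ with the initial states and inputs of batch $s$, stopping any simulation that leaves $X$.
   - Let $\hat h$ minimize $\sum|y_k-\hat x_k-L_kh|^2$ over $h\in\mathcal P_d$. The sum is over all $R_s$-regular indices in the batch.
   - Set $\hat F_{s+1}=\hat F_s+\hat h$ if $\|\hat h\|\le2\epsilon_s$, and $\hat F_{s+1}=\hat F_s$ otherwise.
3. Return $\hat F=\hat F_{\bar s+1}$.

Minimizers of least norm are used if there are several. All the data can be recorded before any computation takes place.

**Theorem 2.** *Let $F_0\in\mathcal F\cap\mathcal O$ have index $\alpha$, and let $b=\min\{\bar s\beta,(1-8\beta)/\alpha\}$. There is $\varrho>0$ such that the output of Algorithm 1 satisfies*
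$$\lim_{N\to\infty}\ \sup_{\|F-F_0\|_{\mathcal F}\le\varrho}\ \mathbb P_F\big(\|\hat F-F\|>N^{-b}\big)=0 .$$

*Proof.* Apply Proposition 3 with $\eta=1/(4\bar s)$, so that $R_s^\eta\le N^{\beta/4}$. Take $\varrho$ so small that, for large $N$, every model within $\epsilon_1$ of an admissible $F$ lies in the resulting neighborhood. All estimates below are uniform in $F$.

The quantities $T$, $e^{Cd}$, and $D=\dim\mathcal P_d$ are $N^{o(1)}$. By (2), $\|F-P_dF\|$ is smaller than every negative power of $N$.

Each regression has stacked data of the form $\mathbf Lh^*+\mathbf r+\sigma\boldsymbol\zeta$. Here $h^*\in\mathcal P_d$, the vector $\mathbf r$ is a remainder, and the design $\mathbf L$ is independent of the noise $\boldsymbol\zeta$ of that batch. Let $\Pi$ project onto the range of $\mathbf L$. The least squares error is at most
$$\lambda_{\min}(\mathbf L^*\mathbf L)^{-1/2}\big(|\mathbf r|+\sigma|\Pi\boldsymbol\zeta|\big),\qquad\text{where}\quad\mathbb E|\Pi\boldsymbol\zeta|^2\le D.\tag{9}$$
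By Markov's inequality, $|\mathbf r|^2$ and $|\Pi\boldsymbol\zeta|^2$ are at most $\log N$ times their means, with probability tending to one.

The Gram matrix $\mathbf L^*\mathbf L$ is a sum of $M$ independent positive semidefinite terms, and the matrix Chernoff inequality [19] applies to it. That inequality states that if each term has norm at most $K$ and the mean of the sum is at least $\lambda\mathrm I$, then
$$\mathbb P\big(\lambda_{\min}(\mathbf L^*\mathbf L)<\lambda/2\big)\le De^{-\lambda/(8K)}.\tag{10}$$

*Initial step.* Let $\tau=N^{-1/5}$ and $h^*=P_dF$. By the coefficient bound in Section V-B, (10) holds with $\lambda=Me^{-Cd}\tau^3$ and $K=C\tau^2$. Since $x_1-x_0=t_1F(x_0)\bar u_1+O(t_1^2)$, the remainder satisfies $\mathbb E|\mathbf r|^2\le CM\tau^5$. With probability tending to one,
$$\|\hat F_1-F\|\le N^{o(1)}\big(\tau+(N\tau^3)^{-1/2}\big)=N^{-1/5+o(1)}\le\epsilon_1 .$$

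*Refinement.* Condition on the earlier batches, and suppose that
$$\|\hat F_s-F\|\le\epsilon_s,\qquad s\beta\alpha\le1-8\beta .$$
Write $R=R_s$ and $\epsilon=\epsilon_s$. Then $\epsilon R=N^{-2\beta}$ and $R^\alpha\le N^{1-8\beta}$. Let $h^*=P_dF-\hat F_s$.

By (7) and Lemma 3, (10) holds with $\lambda=Me^{-Cd}R^{2-\alpha-\eta}$ and $K=CTR^2$. For large $N$, the ratio $\lambda/K$ is at least $N^{7\beta}$. Lemma 3 and (6) give
$$\mathbb E|\mathbf r|^2\le C\epsilon^2N^{-4\beta}MT^4R^{2-\alpha+\eta}.$$
The truncation error $|L_k(F-P_dF)|\le C_0S_k\|F-P_dF\|$ is absorbed in this bound. By (9), with probability tending to one,
$$\|\hat F_s+\hat h-F\|\le N^{o(1)}\Big(\epsilon N^{-2\beta}R^\eta+R^{-1+\eta/2}(R^\alpha/N)^{1/2}\Big)\le\epsilon N^{-7\beta/4+o(1)}\le\epsilon_{s+1}.$$
In this event $\|\hat h\|\le2\epsilon_s$, so the update is accepted.

*Termination.* Let $s^*$ be the largest $s\le\bar s$ with $s\beta\alpha\le1-8\beta$. By induction, $\|\hat F_{s^*+1}-F\|\le\epsilon_{s^*+1}$ with probability tending to one. The acceptance rule limits all later updates to a total of $2\sum_{s>s^*}\epsilon_s\le4\epsilon_{s^*+1}$. Since $(s^*+1)\beta\ge b$, the final error is at most $5N^{-b-2\beta}\le N^{-b}$ for large $N$. ∎

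The main result follows.

**Theorem 3.** *If $F_0\in\mathcal F$ satisfies Assumptions 1 and 2, then*
$$\sup\{b:\ b\text{ is attainable at }F_0\}=\frac1{\min\{\kappa,2\}} .$$
*In particular, an exponent above $1/2$ is attainable if and only if $\Lambda(2)>0$.*

*Proof.* Theorem 2, with $\beta$ small and $\bar s$ large, gives every $b<1/\alpha$. If $b>1/\alpha$, choose $b'\in(1/\alpha,b)$ and add a constant vector of length $N^{-b'}$ to the drift of $F_0$. An estimator that attains $b$ would distinguish this system from $F_0$ with probability tending to one, contrary to Theorem 1. The last statement follows from Proposition 1 and continuity of $\Lambda$. ∎

## VII. Spectral Identification from a Single Trajectory

If the initial state is unknown, the vector field cannot in general be learned faster than $N^{-1/2}$. For example, let $F$ be polynomial, and translate both the system and its initial state by a vector of length $\epsilon$. Every state is translated by that vector, so the Kullback–Leibler divergence is $N\epsilon^2/(2\sigma^2)$. This perturbation is only a change of coordinates. This section shows that, locally and under the following assumption, changes of coordinates are the only obstruction.

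**Assumption 3 (forgetting).** $\sup_{x,x'\in X}\mathbb E|\varphi^k(x)-\varphi^k(x')|\le Ce^{-ck}$.

If $X$ is connected, any two of its points are joined within $X$ by a path of bounded length. Integration along this path gives
$$\mathbb E|\varphi^k(x)-\varphi^k(x')|\le C\sup_{x''\in X}\mathbb E_{x''}|\Phi(k,0)|.\tag{11}$$
Assumption 3 then holds automatically when $\kappa>1$.

Under Assumption 3, the chain $x_k$ has a unique stationary law $\pi$, and its law converges weakly to $\pi$, uniformly in $x_0$. In this section $F\in\mathcal F$ satisfies Assumptions 1–3, and $Y=\operatorname{supp}\pi$, which is compact and forward invariant.

### A. Separation of Nearby States

**Lemma 5.** *Let $p>\alpha_Y$ and $T=\lceil(\log N)^2\rceil$. For all large $N$ and all $x,x'\in X$,*
$$|x-x'|^p\le C\sum_{k=0}^T\mathbb E|\varphi^k(x)-\varphi^k(x')|^2+N^{-1}.$$

*Proof.* Let $\epsilon=|x-x'|$. The term $k=0$ suffices if $p\ge2$ or if $\epsilon$ is bounded below. It may therefore be assumed that $\kappa_Y<p<2$, that $\epsilon$ is small, and that $\epsilon^p\ge1/N$. Apply Proposition 2 at some $p_1\in(\kappa_Y,p)$ with a small tolerance $\eta$. Set $k=\lfloor\log(1/\epsilon)/(a+5\eta)\rfloor$.

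Since $\pi(B)>0$, there is a fixed $k_1\ge\ell$ with $\mathbb P_x(x_{k_1}\in B)\ge c_1>0$ for all $x\in X$. Let
$$v=\frac{x'-x}{\epsilon},\qquad w=\frac{\Phi(k_1,0)v}{|\Phi(k_1-\ell,0)v|}.$$
The law of $(x_{k_1},w)$ is a mixture of the laws $\nu_{F,z}$.

For a burst that starts at $y\in B$, let $\xi$ be a leading right singular vector of its Jacobian, and define
$$\chi(y,w)=\mathbb P_y\big(|\xi^\top w|<c_2\mid G_k\big)\in[0,1].$$
By Fubini's theorem, the Lebesgue integral of $\chi$ over $B\times\{|w|\le C\}$ is $O(c_2)$. By uniform integrability, $c_2>0$ can be fixed, independently of $k$, so that $\mathbb E[\chi(x_{k_1},w);x_{k_1}\in B]\le c_1/2$. Hence, with probability at least $\frac{c_1}2e^{-p_1(a+\eta)k}$, the $k$ steps after $k_1$ form a burst and $|\xi^\top w|\ge c_2$.

On this event, restart the indices at $k_1$, and let $e_j$ be the difference between the two states. Then $|e_0|\le C\epsilon$ and $|\xi^\top e_0|\ge c\epsilon$. If $|e_i|\le2|e_0|e^{ai+\eta k}$ for $i<j$, then (4), with $h=0$, gives
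$$|e_j-\Phi(j,0)e_0|\le C|e_0|^2e^{2aj+3\eta k}\le C|e_0|e^{aj-2\eta k}.$$
For small $\epsilon$, this closes the induction up to $j=k$ and yields $|e_k|\ge c\epsilon e^{(a-\eta)k}$. Therefore
$$\mathbb E|\varphi^{k_1+k}(x)-\varphi^{k_1+k}(x')|^2\ge c\,\epsilon^{(p_1(a+\eta)+12\eta)/(a+5\eta)}\ge c\epsilon^p,$$
provided $\eta$ is small. Finally, $k_1+k\le C\log N\le T$. ∎

### B. Recovery up to Similarity

Let $\mathcal C$ be a known bounded subset of $\mathcal F$ that contains $F$ and whose members leave $X$ forward invariant. By (2), $\mathcal C$ is precompact in $\mathcal E$. It also has an $e^{-T^2}$-net $\mathcal C_N\subset\mathcal C$ with $\log|\mathcal C_N|\le T^C$, as truncation at a degree of order $T^2$ shows.

Cut one trajectory of length $N$ into $M=\lfloor N/(3T)\rfloor$ blocks of length $3T$. For a model $F'$, let $z_k^{F'}$ be its response to the input of a block, started from a fixed point $x^\circ\in X$. Define
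$$\hat F\in\operatorname*{arg\,min}_{F'\in\mathcal C_N}\ \sum_{\text{blocks}}\ \sum_{k=T}^{3T}|y_k-z_k^{F'}|^2.\tag{12}$$

**Theorem 4.** *Let $F\in\mathcal F$ satisfy Assumptions 1–3, and let the initial state be an unknown point of $X$. Let $x_*$ lie in the interior of $Y=\operatorname{supp}\pi$, and let $b<1/\alpha_Y$. Then $\|\hat F-F\|\to0$ in probability. Moreover, there is a neighborhood $O_1$ of $x_*$ such that, with probability tending to one, an analytic map $\Psi:O_1\to X$ satisfies*
$$\|\Psi-\mathrm{id}\|_{C^2(O_1)}=o(1),\qquad\|D\Psi\,\hat F-F\circ\Psi\|_{C^1(O_1)}\le N^{-b}.$$
*In particular, $|A_{\hat F}(\phi\circ\Psi)-(A_F\phi)\circ\Psi|\le CN^{-b}\|\phi\|_{C^1(X)}$ on $O_1$.*

*Proof.* *Step 1: prediction error.* Define
$$\Delta(F')=\sum_{k=T}^{3T}\mathbb E|z_k^{F'}-z_k^F|^2,$$
where the expectation is over a fresh input. Stack the true states, simulations, and noise used in (12) as $\mathbf x$, $\mathbf z^{F'}$, and $\boldsymbol\zeta$. The events below have probability tending to one.

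Assumption 3 gives $|\mathbf x-\mathbf z^F|\le1$. By Grönwall's inequality, the net point $F''$ nearest to $F$ has $|\mathbf z^{F''}-\mathbf z^F|\le1$. Conditional on the inputs, a Gaussian union bound gives
$$|\langle\boldsymbol\zeta,\mathbf z^{F'}-\mathbf x\rangle|\le T^C|\mathbf z^{F'}-\mathbf x|\qquad\text{for all }F'\in\mathcal C_N .$$
Comparing the costs of $\hat F$ and $F''$ yields $|\mathbf z^{\hat F}-\mathbf z^F|^2\le T^C$.

For fixed $F'$, the quantity $|\mathbf z^{F'}-\mathbf z^F|^2$ is a sum of $M$ independent variables in $[0,CT]$, each with mean $\Delta(F')$. By Chernoff's inequality, it falls below $M\Delta(F')/2$ with probability at most $e^{-M\Delta(F')/(CT)}$. A second union bound gives
$$\Delta:=\Delta(\hat F)\le T^C/N.\tag{13}$$
The rest of the proof applies uniformly to all deterministic models $\hat F\in\mathcal C$ that satisfy (13). Their flows are denoted by $\hat\varphi$.

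*Step 2: consistency.* The terms $k=T$ and $k=T+1$ of $\Delta$ give
$$\mathbb E|\hat\varphi_\theta(z_T^F)-\varphi_\theta(z_T^F)|^2\le C\Delta .$$
The law of $z_T^F$ converges to $\pi$. Every limit point of such models therefore has the same one-step flows as $F$ on $Y$. It agrees with $F$ on $Y$, which has interior, and hence everywhere. Precompactness gives $\|\hat F-F\|=o(1)$.

*Step 3: the coordinate change.* Apply Krener's theorem to the time-reversed system at $x_*$. It gives $\omega_*\in\Theta^n$ such that $x_a=\varphi_{\omega_*}^{-1}(x_*)\in Y$ and such that $\varphi_\omega^{-1}(x_*)$ has invertible derivative in the $n$ holding times at $\omega_*$. Differentiating $\varphi_\omega(\varphi_\omega^{-1}(x_*))=x_*$ shows that the same is true of $\varphi_\omega(x_a)$.

Let $\mathbf u$ collect the input levels in $\omega$. By the implicit function theorem, there are fixed neighborhoods $O\subset Y$ of $x_*$, $O_a$ of $x_a$, and $U$ of the levels in $\omega_*$ with the following property. For $\hat F$ near $F$ and $\hat z\in O_a$, the equation $\hat\varphi_\omega(\hat z)=y$ defines an analytic chart $\omega=\omega(y,\mathbf u)\in\Theta^n$ on $O\times U$. Its derivatives of each order and its inverse Jacobian are uniformly bounded.

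Define
$$J_K(z,\hat z)=\sum_{k=0}^K\mathbb E|\varphi^k(z)-\hat\varphi^k(\hat z)|^2,$$
so that $\mathbb EJ_{2T}(z_T^F,z_T^{\hat F})=\Delta$. For large $N$, the state $z_T^F$ lies in a fixed compact neighborhood of $x_a$ inside $O_a$ with probability at least $c$. Hence some realization $(z,\hat z)$ has $z$ in that neighborhood and $J_{2T}(z,\hat z)\le C\Delta$. In particular $|z-\hat z|=o(1)$, so $\hat z\in O_a$. Set
$$\Psi(y)=\varphi_{\omega(y,\mathbf u)}(z).$$
Thus $\Psi(y)$ is the state that the true system reaches under an input that steers the model to $y$. Since $\Psi(y)-y=\varphi_\omega(z)-\hat\varphi_\omega(\hat z)$, Step 2 gives $\|\Psi-\mathrm{id}\|_{C^2}=o(1)$.

The Markov property gives $\mathbb E_\omega J_{T+1}(\varphi_\omega(z),\hat\varphi_\omega(\hat z))\le J_{2T}(z,\hat z)$. After a change of variables, $\mathbf u\in U$ can therefore be chosen so that
$$\int_OJ_{T+1}(\Psi(y),y)\,dy\le C\Delta.\tag{14}$$

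*Step 4: the intertwining error.* Choose a cube $O_1$ around $x_*$ and a box $\Theta_1=(0,t')\times(-1,1)^m$ so small that $\hat\varphi_\theta(O_1)\subset O$ for $\theta\in\overline{\Theta}_1$. Then
$$\int_{O_1\times\Theta_1}\Big[J_T\big(\varphi_\theta(\Psi(y)),\hat\varphi_\theta(y)\big)+J_T\big(\Psi(\hat\varphi_\theta(y)),\hat\varphi_\theta(y)\big)\Big]\,dy\,d\theta\le C\Delta .$$
For the first term, use (14) and the Markov property. For the second, use (14) and the substitution $y\mapsto\hat\varphi_\theta(y)$.

Both terms compare a true trajectory with the same model trajectory. Let
$$W(y,\theta)=\varphi_\theta(\Psi(y))-\Psi(\hat\varphi_\theta(y)),$$
and choose $p>\alpha_Y$ with $bp<1$. The triangle inequality, Lemma 5, and (13) give $\int|W|^p\le N^{-1+o(1)}$.

The derivatives of $W$ of each order are uniformly bounded. Approximate $W$ by its Taylor polynomial on subcubes of side $\delta$, and use the equivalence of quasi-norms on polynomials of fixed degree. For every $j\ge3$,
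$$\|W\|_{C^2}\le C_j\big(\delta^{-2-(n+m+1)/p}\|W\|_{L^p}+\delta^{j-2}\big).$$
Taking $\delta=N^{-\eta}$ with $\eta$ small, and then $j$ large, gives $\|W\|_{C^2}=o(N^{-b})$. The theorem follows from
$$\frac{\partial W}{\partial t}\Big|_{t=0}=(F\circ\Psi-D\Psi\,\hat F)\,\bar u .\qquad∎$$

The eigenvalues of the Jacobian at an equilibrium are the principal eigenvalues in Liouville, or Koopman, spectral analysis (cf. [20]). They do not depend on the coordinates.

**Corollary 1.** *Under the hypotheses of Theorem 4, let $x_*$ be a nondegenerate equilibrium of $F\bar u_*$ for a constant input $u_*$, and let $\lambda$ be a simple eigenvalue of its Jacobian. With probability tending to one, the nearby equilibrium of $\hat F\bar u_*$ has an eigenvalue $\hat\lambda$ with $|\hat\lambda-\lambda|\le CN^{-b}$. If $x_0\in Y$, no estimator achieves an exponent above $1/\alpha_Y$ for $\lambda$ uniformly on a neighborhood of $F$ in $\mathcal F$.*

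*Proof.* Near $x_*$, the push-forward of $\hat F\bar u_*$ by $\Psi$ is within $CN^{-b}$ of $F\bar u_*$ in $C^1$. Its Jacobian at its equilibrium is similar to that of $\hat F\bar u_*$. Nondegenerate equilibria and simple eigenvalues depend Lipschitz continuously on such perturbations, which proves the first claim.

For the second, add $N^{-b'}(x-x_*)$ to $f$. This shifts $\lambda$ by $N^{-b'}$, and by Theorem 1 it is undetectable when $b'>1/\alpha_Y$. ∎

## VIII. Examples

### A. Generic, Multistable, and Chaotic Systems

**Proposition 4.** *Let $K=2n^2+4n$. For every $F\in\mathcal F$ and almost every $P\in\mathcal P_K$, the system $F+P$ satisfies Assumption 2.*

*Proof.* Let $\Sigma$ be the algebraic set of $K$-jets of systems for which the $1$-jets of the brackets of length at most $K$ fail to span $\mathbb R^n\oplus\mathbb R^{n\times n}$. Let $g_1$ be the first column of $g$. The jets for which $f$ and $g_1$ both vanish at the base point have codimension $2n\ge n+1$.

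If $g_1\ne0$ there, fix its jet and choose coordinates in which $g_1=\partial_1$. The $1$-jets of $\operatorname{ad}_{g_1}^{2j}f=\partial_1^{2j}f$, for $0\le j<n^2+2n$, are disjoint blocks of coordinates in the jet of $f$. They fail to span on a set of codimension $n+1$. The case $f\ne0$ is symmetric. Thus $\Sigma$ has codimension at least $n+1$.

The pairs $(x,P)$ for which the jet of $F+P$ at $x$ lies in $\Sigma$ therefore form a finite union of manifolds of dimension less than $\dim\mathcal P_K$. Their projection to $\mathcal P_K$ has measure zero. ∎

**Corollary 2.** *Let $F_0\in\mathcal F\cap\mathcal O$.*

1. *If $X$ is connected and contains two disjoint, nonempty, compact, forward invariant sets, then every $b<1$ is attainable.*
2. *If $\limsup_kk^{-1}\mathbb E_x\log|\Phi(k,0)|>0$ for some $x\in X$, then every $b$ is attainable.*

*Proof.* In the first case, (11) gives $\Lambda(1)\ge0$, so $\kappa\le1$ by Proposition 1. In the second, Jensen's inequality gives $\kappa=0$. Theorem 3 applies in both cases. ∎

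### B. The Controlled Duffing Oscillator

Consider a damped version of the oscillator in [1],
$$\dot x_1=x_2,\qquad\dot x_2=x_1-x_1^3-c_1x_2+g_0(x_1)u,\qquad g_0=c_2(2+\sin x_1),$$
where $c_1,c_2>0$ and subscripts on $x$ denote coordinates. With $w=x_2+c_1x_1/2$, the function $w^2/2+x_1^4/4$ has time derivative
$$-\tfrac{c_1}2(w^2+x_1^4)+w\big((1+c_1^2/4)x_1+g_0u\big).$$
Assumption 1 therefore holds on a large sublevel set, which is convex.

If $\phi(x_1)\partial_2\in\mathfrak L$, then $\mathfrak L$ contains
$$Z_\phi=[\phi\partial_2,f]=\phi\partial_1-(c_1\phi+x_2\phi')\partial_2,\qquad[g_0\partial_2,Z_\phi]=-(g_0\phi)'\partial_2 .$$
Starting from $\phi=g_0$ gives functions for which $\phi/g_0$ is proportional to $1$, $\cos x_1$, and $2-2\sin x_1-3\sin^2x_1$. The derivatives of the last two have no common zero. At any given point, some combination therefore has $\phi=0$ and $\phi'=1$.

Subtract constant multiples of $g_0\partial_2$ and $Z_{g_0}$ from $\phi\partial_2$, $Z_\phi$, and $[f,Z_\phi]$ so that these fields vanish at that point. Their Jacobians there are traceless and have the forms
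$$\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad\begin{bmatrix}1&0\\ *&-1\end{bmatrix},\qquad\begin{bmatrix}*&2\\ *&*\end{bmatrix}.$$
Hence $\mathfrak h_x\supset\mathfrak{sl}_2(\mathbb R)$, and Assumption 2 holds.

For small $c_2$, the stable equilibria $(\pm1,0)$ have disjoint trapping neighborhoods. By Corollary 2, long trajectories identify this oscillator with error $N^{-b}$ for every $b<1$. By Theorem 1, no estimator exceeds the exponent $1/2$ using trajectories of bounded length.

### C. A Family with a Continuously Varying Exponent

Consider $\dot x=\vartheta x-x^3+u$ on $X=[-3,3]$, with $\vartheta\in[-1,3]$. Assumption 1 holds, and Assumption 2 holds because $\mathfrak L$ contains $\partial_x$ and $x\partial_x$. For $\vartheta\le0$, the flow is nonexpanding and $\kappa=\infty$. For $\vartheta=3$, the intervals $[1,3]$ and $[-3,-1]$ are invariant, so $\kappa\le1$. By continuity of $\Lambda(p)$ in $\vartheta$ and Proposition 1, every value $\kappa\in(1,2)$ occurs, for some $\vartheta>0$.

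For these parameters, Assumption 3 holds by (11). The polynomial $\vartheta x-x^3-1$ has no positive zero, since such a zero would produce two disjoint invariant intervals. The inputs $u\equiv\pm1$ thus steer every state towards $\pm x_+$, where $x_+>\sqrt\vartheta$ is the unique real zero of $\vartheta x-x^3+1$. Consequently $Y\supset[-x_+,x_+]$.

Outside $Y$ the flow contracts, so $\Lambda_Y\le\Lambda\le\max\{0,\Lambda_Y\}$, and $\kappa_Y=\kappa$. By Corollary 1, one trajectory determines the eigenvalue $\vartheta$ at the origin with every exponent below $1/\kappa$. The value $1/\kappa$ can be any number in $(1/2,1)$.

## IX. Discussion

Theorems 1 and 2 locate the useful trajectory length between the orders $\log N$ and $(\log N)^2$. When $\kappa<2$, much shorter trajectories lose a power of $N$, and longer ones cannot improve the exponent. The sensitivity that roughens the simulation error criterion [5] is also the source of the faster rate. Algorithm 1 exploits it by using each measurement only when the current model can linearize it.

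The results have the following limits. They concern the stated input law and do not optimize over input designs. They determine exponents, and the constants and the sample size at which the asymptotic regime begins are not quantified. The dynamics are deterministic, and simulations are assumed to be exact. Process noise would be amplified by the same bursts and is not covered. Theorem 3 uses exactly known initial states. Theorem 4 removes that requirement, but it assumes forgetting, holds for each fixed system, and uses a search over a net. The rate for one chaotic trajectory with an unknown initial state is not determined here.

## X. Conclusion

For Bargmann–Fock control-affine systems with a trapping region and a generic rank condition, the minimax exponent of identification from known initial states under random piecewise constant inputs is $1/\min\{\kappa,2\}$. Every smaller exponent is attained by successive linear regressions on weighted control occupation kernels, and the resulting error bound applies to all bounded feedback laws. Under exponential forgetting, one trajectory gives the corresponding exponent for the control Liouville operator up to local similarity inside the stationary support, and for simple eigenvalues at nondegenerate equilibria there.
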